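# Interchangeable saddles in complex landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the saddles of the pure spherical $p$-spin model, $p\ge3$, with $N$ complex variables and real or complex Gaussian couplings. The Hessian of a saddle is gapless when its energy lies in a 'threshold' ellipse. We prove that, with high probability, every permutation of the saddles lying inside this ellipse by a fixed margin is produced by a loop of complex couplings that stays within distance $O(\log N)$ of the original ones, whose norm is of order $N^{p/2}$. A saddle of bounded norm with a gapped Hessian is instead fixed by all loops within distance $c\sqrt N$. The same division appears in the Stokes lines. Those of such a gapped saddle have extensive action, while most gapless saddles of bounded norm, counted on average over the disorder, have one of action at most $N^{1/2+o(1)}$. Finally, we solve the large-$N$ motion of a gapped saddle under Dyson diffusion of the couplings, up to an explicit time at which it reaches the threshold and its susceptibility diverges.

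---

The spherical $p$-spin model [1] is the standard testing ground for ideas about rugged functions of many variables. We write its energy per spin as

$$
H(z)=\frac1{\sqrt{p(p-1)N}}\sum_{i_1\cdots i_p}J_{i_1\cdots i_p}z_{i_1}\cdots z_{i_p},\qquad z\cdot z=1,\tag{1}
$$

with $p\ge3$ and $J$ a symmetric Gaussian tensor. For real $z$, the critical points have been counted on average [2] and, at low energy, in typical samples [3]. They are organized by a threshold energy, beyond which the typical Hessian has a gap and at which gradient descent is predicted to stall [4].

Kent-Dobias and Kurchan [5] let both $z$ and $J$ be complex. The number of critical points is then the same for almost every $J$ [6], they are all saddles of the same index, and each can be followed as $J$ varies. They found that the threshold becomes an ellipse in the plane of complex energies. They left open its meaning for the topology of the saddles, for the gradient lines of constant phase, and for dynamics. In a sequel [7] they argued, from a count of neighbors and from numerics, that Stokes lines proliferate among gapless saddles and are suppressed among gapped ones. Related counts exist for real landscapes [8, 9]. A count of neighbors, however, does not show that two saddles are connected.

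Here we prove one theorem on each of the three questions. The main one concerns the permutations that the saddles undergo when the couplings travel around a small loop. Saddles inside the ellipse by a fixed margin form a single cluster, however far apart they are in position and energy. Any two of them can be exchanged, with all the others returned to their places, by a deformation whose total size is that of changing one coupling by $O(\log N)$ standard deviations. Gapped saddles of bounded norm keep their identity under deformations of size $c\sqrt N$. The second theorem bounds the least action of a Stokes line in the two cases. The third follows a saddle under the Dyson diffusion [10] proposed in [5].

Permutations by unrestricted loops are a classical subject [11] and the basis of numerical solvers [12]. The point here is how small the loops can be, and which saddles they reach. Our proof adapts Subag's method of orthogonal steps guided by a uniform estimate on the Hessian [13, 14], and combines it with an index argument like the one in Bott's proof of the Lefschetz theorem [15].

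Throughout, $z\cdot z'=\sum_iz_iz_i'$, $|z|^2=\bar z\cdot z$, and tensors carry the Frobenius norm. We take

$$
J=\sqrt{\tfrac{1+\kappa}2}\,J'+i\sqrt{\tfrac{1-\kappa}2}\,J'',\qquad 0\le\kappa\le1,
$$

where $J',J''$ are independent standard Gaussian vectors in the space of real symmetric tensors. Real couplings correspond to $\kappa=1$, and a complex $\kappa$ is reduced to this range by changing the phase of $J$. The number $N$ is always large, and $C,c>0$ denote constants independent of $N$.

A saddle is a critical point of $H$ on $X=\{z\in\mathbb C^N:z\cdot z=1\}$. It satisfies $\partial H(z)=\lambda z$ with $\lambda=pH(z)$, and we write $a=|z|^2\ge1$. Equivalently, $y=(z,\lambda)$ is a critical point of $\mathcal L=H-\frac\lambda2(z\cdot z-1)$, whose Hessian is

$$
\mathcal A=\begin{bmatrix}\partial\partial H-\lambda&-z\\-z^T&0\end{bmatrix}.
$$

For any $z\ne0$, on $X$ or not, the threshold ellipse of [5] is

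$$
\mathcal E(z)=\{s\bar w+qw/s:\ |w|\le1\},\qquad s=|z|^{p-2},\quad q=\kappa(z\cdot z)^{p-2}.\tag{2}
$$

It scales like $\lambda$, in that $\mathcal E(\zeta z)=\zeta^{p-2}\mathcal E(z)$. Its semiaxes are $s\pm|q|/s$. Since $|q|\le s^2$, the ellipse grows when $|z|$ increases at fixed $z\cdot z$.

We call a saddle *$\gamma$-gapless* if $\lambda\in(1-\gamma)\mathcal E(z)$, and *$K$-gapped* if $|z|\le K$ and $\|\mathcal A^{-1}\|\le K$ in operator norm. The parameters $\gamma\in(0,1)$ and $K\ge1$ are arbitrary but fixed. The annealed count of [5] is dominated at each energy by large $a$, where saddles are gapless. For real saddles of the real model, $\mathcal E=[-2,2]$, and the estimates of [2, 3] show that most saddles at a given energy between the threshold and the ground state are gapped. A saddle outside the ellipse may also have an isolated singular value near zero, and it is then not gapped in our sense.

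Let $\Delta$ be the set of complex tensors for which $\partial H(z)\in\mathbb Cz$ has a degenerate solution in projective space, or a nonzero solution with $z\cdot z=0$. This is a proper algebraic set, which $J$ almost surely avoids. Outside it there are $[(p-1)^N-1]/(p-2)$ saddles up to sign [6]. A loop of complex tensors that is based at $J$ and avoids $\Delta$ permutes these pairs $\pm z$. Let $\mathcal G_r$ be the group of permutations produced by loops in the open ball of radius $r$ about $J$.

**Theorem 1.** *With probability at least $1-e^{-N}$ the following hold, saddles being taken up to sign.*

*(a) The group $\mathcal G_{C\log N}$ contains every permutation of the $\gamma$-gapless saddles, extended by the identity on the other saddles.*

*(b) The group $\mathcal G_{8p\gamma\sqrt N}$ likewise contains every permutation of the saddles with $\operatorname{dist}(\lambda,\mathcal E(z))\le\gamma s$.*

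*(c) Every $K$-gapped saddle is fixed by $\mathcal G_{c\sqrt N}$.*

Part (b) includes the marginal saddles on the boundary of the ellipse.

To treat all saddles at once, we need an estimate on the Hessian that fails with probability far smaller than $e^{-CN}$. We obtain it by Gaussian integration by parts and an induction on scales, both familiar from local spectral laws [16, 17], with exponential moments handled as in [18].

Let $W_1,W_2$ be independent $n\times n$ GOE matrices, with $\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$. For $\tau\in[0,1]$ set

$$
M=\alpha W_1+i\beta W_2,\quad\alpha^2=\tfrac{1+\tau}2,\quad\beta^2=\tfrac{1-\tau}2,\qquad\mathcal E_\tau=\{\bar w+\tau w:|w|\le1\}.
$$

The map $g\mapsto1/g+\tau g$ takes the punctured unit disc bijectively onto the complement of $\mathcal E_\tau$. We write $\operatorname{tr}=\frac1n\operatorname{Tr}$.

**Lemma 1.** *Let $A=\lambda-M$, with $n$ large.*

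*(a) If $\lambda\in(1-\gamma)\mathcal E_\tau$, then with probability at least $1-e^{-cn\log^2n}$ the matrix $A$ has at least $c\sqrt n\log n$ singular values below $C\log n/\sqrt n$.*

*(b) Suppose $|\lambda|\le1/\gamma$ and $\operatorname{dist}(\lambda,\mathcal E_\tau)\ge\gamma$, and write $\lambda=1/g+\tau g$ with $|g|<1$. Fix $\eta_0>0$. For each $\eta\in[\eta_0,1]$, with probability at least $1-e^{-c'n^2}$,*

$$
\Big|\operatorname{tr}(A^\dagger A+\eta^2)^{-1}-\frac{|g|^2}{1-|g|^2}\Big|\le C\eta^2 .
$$

*Here $c,C$ depend only on $\gamma$, and $c'$ also on $\eta_0$.*

*Proof.* For $1/n\le\eta\le1$ define

$$
P=\eta(A^\dagger A+\eta^2)^{-1},\quad\tilde P=\eta(AA^\dagger+\eta^2)^{-1},\quad Q=PA^\dagger/\eta,
$$

and put $v=\operatorname{tr}P=\operatorname{tr}\tilde P$ and $w=\operatorname{tr}Q$. Each of these three matrices $U$ has $\|U\|\le1/\eta$ and $\operatorname{tr}UU^\dagger\le v/\eta$. Their differentials are

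$$
dP=-P\,dA^\dagger Q^\dagger-Q\,dA\,P,\qquad dQ=P\,dA^\dagger\tilde P-Q\,dA\,Q.
$$

We integrate by parts in $\mathbb E[f\operatorname{tr}MQ]$ and $\mathbb E[f\operatorname{tr}MP]$, where $f$ is a smooth function of $(v,w)$. The contractions needed are, for fixed $U,U'$,

$$
\mathbb E\operatorname{tr}WUWU'=\operatorname{tr}U\operatorname{tr}U'+\tfrac1n\operatorname{tr}U^TU',\qquad
\mathbb E[\operatorname{tr}WU\operatorname{tr}WU']=\tfrac1{n^2}\operatorname{tr}U(U'+U'^T).
$$

The terms $\operatorname{tr}U\operatorname{tr}U'$ replace $\operatorname{tr}MQ$ by $\tau w^2-v^2$, and $\operatorname{tr}MP$ by $v(\bar w+\tau w)$. On the other hand, $\operatorname{tr}MQ=\lambda w-1+\eta v$ and $\operatorname{tr}MP=\lambda v-\eta\bar w$ exactly. The discrepancies are

$$
Y_0=1-\lambda w+\tau w^2-v^2-\eta v,\qquad Y_1=v(\lambda-\bar w-\tau w)-\eta\bar w.
$$

Let $b=|\operatorname{Im}\lambda|+1-\tau+\eta$, and let $Y$ be any of $\operatorname{Re}Y_0$, $\operatorname{Im}Y_0$, $\operatorname{Re}Y_1$ and $\operatorname{Im}Y_1/b$. Each is a polynomial in $v,w,\bar w$ with bounded coefficients. The remaining contractions give

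$$
|\mathbb E\,Yf|\le C\,\mathbb E\Big[\frac{v|f|}{n\eta}+\frac{v|\nabla f|}{(n\eta)^2}\Big].\tag{3}
$$

Division by $b$ is allowed because $\operatorname{Im}\operatorname{tr}MP=\beta\operatorname{tr}W_2P$ and differentiation in $W_2$ supplies a second $\beta$, so both errors carry a factor $\beta^2\le b$.

Take a smooth cutoff $\psi$ equal to one on a given compact set of values $(v,w)$, and put $f=\psi e^{\theta\psi Y}$. Then (3) bounds the logarithmic derivative of $\mathbb E e^{\theta\psi Y}$ by $C/(n\eta)+C|\theta|/(n\eta)^2$. Chernoff's inequality yields

$$
\mathbb P\big((v,w)\text{ lies in the compact set and }|Y|>\varepsilon\big)\le Ce^{-c\varepsilon^2n^2\eta^2}.\tag{4}
$$

We shall also use the identity

$$
vY_0+wY_1=v-(v+\eta)(v^2+|w|^2).\tag{5}
$$

For (a), write $\lambda=\bar w_0+\tau w_0$ with $|w_0|\le1-\gamma$, so that $b\le2(1-\tau+\eta)$. Suppose that at some $\eta$

$$
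v\ge\gamma/10,\qquad v+|w|\le6,\tag{6}
$$

and that all four $|Y|$ are at most $\varepsilon$. The real and imaginary parts of $Y_1$ give, with errors $O(\varepsilon/\gamma)$,

$$
\operatorname{Re}w=\frac{(1+\tau)v}{(1+\tau)v+\eta}\operatorname{Re}w_0,\qquad
\operatorname{Im}w=\frac{(1-\tau)v}{(1-\tau)v+\eta}\operatorname{Im}w_0.
$$

The square of either fraction is at most $v/(v+\eta)$. By (5), with errors of the same order,

$$
v^2\ge\frac{\gamma v}{v+\eta},\qquad v^2+|w|^2\le1.
$$

For $\varepsilon$ small in terms of $\gamma$, (6) therefore improves to $v\ge\gamma/3$ and $v+|w|\le2$.

Halving $\eta$ changes $v$ by at most a factor of two and $w$ by at most $v$, as the singular value decomposition shows. So (6) holds at $\eta/2$. To start the induction, note that at $\eta=1$ we have $v\le1$ and $|w|\le\frac12$. Smallness of $Y_1$ gives $|w|\le3v+O(\varepsilon)$, and smallness of $Y_0$ then gives $v\ge1/10$.

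Let $\eta_*$ be a power of two within a factor of two of $\log n/\sqrt n$. By (4), with the stated probability, $\gamma/3\le v\le2$ at every dyadic scale from $1$ down to $\eta_*$. The upper bound shows that at most $4n\eta$ singular values lie below any dyadic $\eta\ge\eta_*$. Those above $2^k\eta_*$ thus contribute at most $16\cdot2^{-k}$ to $v(\eta_*)$. Choose $k$ so that this is at most $\gamma/6$. Each singular value contributes at most $1/(n\eta_*)$, so at least $\gamma n\eta_*/6$ of them lie below $2^k\eta_*$.

For (b), the pair $(v,w)$ always lies in a compact set depending on $\eta_0$. By (4) and compactness, it suffices to prove the estimate for $v/\eta$ at exact solutions of $Y_0=Y_1=0$ with $v\ge0$. Such a solution has $v>0$, and $|w|^2\le v/(v+\eta)$ by (5). Then

$$
\gamma\le|\lambda-\bar w-\tau w|\le\eta/v,
$$

so $v\le\eta/\gamma$ and $|w|^2\le1/(1+\gamma)$. The equation $Y_0=0$ reads $(1-w/g)(1-\tau gw)=O(\eta^2)$, whence $w=g+O(\eta^2)$. Now (5) gives $v/(v+\eta)=|g|^2+O(\eta^2)$. Since $1/|g|-|g|=|\lambda-\bar g-\tau g|\ge\gamma$, solving for $v/\eta$ proves the claim. ∎

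We now apply this to the whole landscape. Set

$$
\delta=\frac{\log N}{\sqrt N},\qquad\nu(\lambda)=|g|^{-2},
$$

where $g$ is the root of smallest modulus of $\lambda=1/g+\kappa g$.

**Lemma 2.** *Fix $\eta\in(0,1]$. With probability at least $1-e^{-pN}$ the following hold.*

*(i) For all $z$ and $k\le p$, the multilinear form $\partial^kH(z)$ has norm at most $C|z|^{p-k}$.*

*(ii) For all $z\ne0$ and $\lambda\in(1-\gamma)\mathcal E(z)$, there is a 'soft' complex subspace of dimension at least $cN\delta$ on which $|(\partial\partial H-\lambda)u|\le C\delta s|u|$.*

*(iii) For all $z\in X$ and $\lambda$ with $|z|,|\lambda|\le1/\gamma$ and $\operatorname{dist}(\lambda,\mathcal E(z))\ge\gamma$,*

$$
\Big|\frac1N\operatorname{Tr}(\mathcal A^\dagger\mathcal A+\eta^2)^{-1}-\frac1{\nu(\lambda)-s^2}\Big|\le C\eta^2,
$$

*with $C$ independent of $\eta$.*

*Proof.* Part (i) is the usual net bound for the injective norm of a Gaussian tensor. A large $C$ makes its failure probability at most $e^{-2pN}$.

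For fixed $z$, compress $\partial\partial H(z)$ to a real subspace of dimension $n=N-2$ orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. Differentiating the covariances of (1) shows that the off-diagonal entries have mean squared modulus $s^2/N$ and mean square $q/N$, with both doubled on the diagonal. The compression thus has the law of $\sqrt{n/N}\,se^{i\phi}M$, where $q=\tau s^2e^{2i\phi}$.

Returning from the compression to $\partial\partial H-\lambda$ or to $\mathcal A$ changes the number of singular values below any level by a bounded amount. Lemma 1 therefore gives (ii) and (iii) at a fixed $(z,\lambda)$. In (ii) we may assume $|z|=1$ by homogeneity. A net of mesh $1/N$ in the admissible pairs $(z,\lambda)$ has $e^{O(N\log N)}$ points, so a union bound applies. By (i), moving to a net point or dropping the factor $\sqrt{n/N}$ shifts singular values by only $O(1/N)$. ∎

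The soft modes let us travel between saddles while nearly satisfying the saddle equations. Define the set of approximate saddles

$$
Z(\rho)=\Big\{[z]\in\mathbb P^{N-1}:\ \min_\lambda|\partial H(z)-\lambda z|<\rho|z|^{p-1}\Big\},
$$

and let $\rho_0=C\delta$, with $C$ the constant in Lemma 2(ii).

**Lemma 3.** *On the event of Lemma 2, all $\gamma$-gapless saddles lie in one path component of $Z(3\rho_0)$. All saddles with $\operatorname{dist}(\lambda,\mathcal E(z))\le\gamma s$ lie in one path component of $Z(4\gamma)$.*

*Proof.* We first lead each saddle to the region where the whole gradient $\partial H$ is small, and then show that this region is connected.

Rescale a $\gamma$-gapless saddle to unit norm, rescale $\lambda$ with it, and keep $\lambda$ fixed from then on. Put

$$
F(z)=\partial H(z)-\lambda z,\qquad A=\partial\partial H-\lambda,\qquad\varphi(z)=|F(z)|^2/|z|^{2p-2}.
$$

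Our steps will preserve $z\cdot z$ and increase $|z|$. The ellipse then only grows, so a soft subspace is always available. At the current point $z$, choose a unit vector $u$ in it such that

$$
z\cdot u=\bar z\cdot u=u\cdot u=\bar F\cdot Au=\bar F\cdot\partial^3H(u,u)=0.
$$

This is possible because five homogeneous equations in more than five complex unknowns have a nonzero solution.

The point $z'=z+r|z|u$ has $z'\cdot z'=z\cdot z$ and $|z'|^2=(1+r^2)|z|^2$. In the Taylor expansion of $|F(z')|^2$, the last two conditions remove every term of order $r$ or $r^2$ except $r^2|z|^2|Au|^2$. Hence, for $0\le r\le c\rho_0^2$,

$$
\varphi(z')\le\frac{\varphi(z)+r^2\rho_0^2+Cr^3}{(1+r^2)^{p-1}}\le\frac{\varphi(z)+2r^2\rho_0^2}{1+2r^2}\le\max\{\varphi(z),\rho_0^2\}.\tag{7}
$$

Repeated steps with $r=c\rho_0^2$ give a polygonal path on which $\varphi\le\rho_0^2$ and $|z|\to\infty$. Once $|\lambda|\le\rho_0|z|^{p-2}$, the path has entered the set $\{\Phi\le4\rho_0^2\}$, where

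$$
\Phi([z])=|\partial H(z)|^2/|z|^{2p-2}.
$$

Now take $\lambda=0$, which lies in every ellipse. At a unit vector $z$, the chart $u\mapsto[z+u]$ with $\bar z\cdot u=0$ agrees to second order with normal coordinates on $\mathbb P^{N-1}$. The quadratic part of $\Phi$ in this chart is

$$
|Au|^2+\operatorname{Re}\big[\bar F\cdot\partial^3H(u,u)\big]-(p-1)\Phi\,|u|^2.\tag{8}
$$

On soft vectors the first term is at most $\rho_0^2|u|^2$. The second changes sign under $u\mapsto iu$, so among the soft vectors with $\bar z\cdot u=0$ it is nonpositive on a real subspace of half the dimension. Wherever $\Phi\ge\rho_0^2$, the form (8) is therefore at most $-\rho_0^2|u|^2$ on a real plane.

Approximate $\Phi$ closely in $C^2$ by a Morse function $\Phi'$, and choose a regular value between $5\rho_0^2$ and $6\rho_0^2$. Every critical point of $\Phi'$ above this value has index at least two. Projective space is thus built from the sublevel set by attaching cells of dimension at least two, which cannot join components. So the sublevel set is connected. It contains $\{\Phi\le4\rho_0^2\}$ and lies in $Z(3\rho_0)$, which proves the first claim.

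For the second, replace $\lambda$ by a point of $(1-\gamma)\mathcal E(z)$ within $3\gamma s$ of it. Then $\varphi\le9\gamma^2$ initially, and (7) preserves this bound. ∎

A path of approximate saddles can be turned into a loop of couplings. It remains to do this and to identify the group.

*Proof of Theorem 1.* For $|z|=1$ and any $F\in\mathbb C^N$, the polynomial

$$
x\longmapsto(F\cdot x)(\bar z\cdot x)^{p-1}-\tfrac{p-1}p(F\cdot z)(\bar z\cdot x)^p\tag{9}
$$

has gradient $F$ at $z$. In the normalization (1), its tensor has norm at most $2p\sqrt N|F|$.

Let $V$ be the set of pairs $(I,[z])$, with $I$ a complex symmetric tensor, such that $\partial H_I(z)\in\mathbb Cz$. By (9), $V$ is a vector bundle over $\mathbb P^{N-1}$, of the same total dimension as the space of tensors. The projection $\pi(I,[z])=I$ is proper, and is a covering outside $\Delta$.

Let $B$ be the ball of radius $r$ about $J$. Two saddles are in one orbit of $\mathcal G_r$ exactly when they lie in one component of $\pi^{-1}(B\setminus\Delta)$. Removing a proper analytic subset does not disconnect a complex manifold, so we may use the components of $\pi^{-1}(B)$ instead.

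Given a path in $Z(\rho)$ between two saddles, subtract (9) from $H$, with $F$ the part of $\partial H(z)$ orthogonal to $z$. This correction vanishes at both ends, and lifts the path to $\pi^{-1}(B)$ when $r\ge2p\rho\sqrt N$. By Lemma 3, the saddles in (a), and those in (b), lie in a single orbit of the stated group.

A group generated by transpositions is the product of the full symmetric groups of its orbits. The fundamental group of $B\setminus\Delta$ is generated by loops that travel to a generic point of a codimension-one component of $\Delta$, circle it, and return. It therefore suffices to show that each such loop acts trivially or as a transposition.

Let $\mathcal R\subset V$ be the divisor on which the Jacobian of $\pi$ vanishes. No component of $\mathcal R$ lies in $\{z\cdot z=0\}$. Indeed, for any $z\neq0$ some tensor has $\partial\partial H(z)$ equal to the identity. It has $\partial H(z)=z/(p-1)$, and this solution is nondegenerate because $p>2$.

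Where $z\cdot z=1$, the tangent space of $V$ is given by

$$
\mathcal A\dot y+(\partial H_{\dot I}(z),0)=0,\tag{10}
$$

and the Jacobian of $\pi$ is $\det\mathcal A$ times a nonvanishing factor. At fixed $z$ and $\lambda$, the restriction of $\partial\partial H-\lambda$ to $T_zX$ is an affine function of $I$ that takes every symmetric value. Its determinant is $\det\mathcal A$ up to a nonzero factor. The Jacobian therefore vanishes simply at generic points of $\mathcal R$.

Consider the points of $\mathcal R$ where $z\cdot z=0$, or the Jacobian vanishes to higher order, or $\pi|_{\mathcal R}$ is not an immersion. Their image has codimension at least two. Above a generic point of a codimension-one component of $\Delta$, every critical point of $\pi$ is thus a fold, of local form $(x_1,x')\mapsto(x_1^2,x')$, and the image of $d\pi$ there is the tangent hyperplane of $\Delta$.

At such a fold let $(u,\mu)$ span $\ker\mathcal A$, so that $u\ne0$ and $z\cdot u=0$. By (10), the hyperplane is $\{\dot I:u\cdot\partial H_{\dot I}(z)=0\}$. Its annihilator is spanned by the tensor of the polynomial $(u\cdot x)(z\cdot x)^{p-1}$, whose repeated factor determines $[z]$. There is consequently at most one fold above the point, and the loop exchanges at most one pair of saddles. This proves (a) and (b).

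For (c), let $\mathcal A$ be the Hessian at a $K$-gapped saddle. If $\|I-J\|<c\sqrt N$, all derivatives of $H_I-H_J$ are $O(c)$ on bounded sets. By Lemma 2(i), for small $c$ the map $y\mapsto y-\mathcal A^{-1}\partial\mathcal L_I(y)$ is a contraction of a fixed small ball about the saddle. Its fixed point is a single-valued continuation of the saddle to all such $I$. ∎

Theorem 1 changes the landscape, if only slightly. The threshold can also be seen in a single landscape, through its gradient lines. Give $X$ the metric induced by $\mathbb C^N$. Along a gradient line of $\operatorname{Re}(e^{-i\theta}H)$, the function $\operatorname{Im}(e^{-i\theta}H)$ is constant. A *Stokes line* is a nonconstant line of this kind, for any $\theta$, that joins two saddles $z,z'\in X$. Its *action* is $N|H(z')-H(z)|$. These are the lines at which a decomposition into Lefschetz thimbles can change [7].

**Theorem 2.** *(a) With probability at least $1-e^{-N}$, every Stokes line at every $K$-gapped saddle has action at least $cN$.*

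*(b) Let $\mathcal N$ be the number of $\gamma$-gapless saddles with $(a,\lambda)$ in a given Borel set. Let $\mathcal N_L$ be the number of these that have no Stokes line of action at most $La^{p/2}\sqrt N\log^3N$. Uniformly in the set and in $L\ge1$,*

$$
\mathbb E\,\mathcal N_L\le CL^{-1/2}\,\mathbb E\,\mathcal N+e^{-N}.
$$

We detect the lines in (b) without constructing them. It is classical that the saddles joined to $z$ control the divergence of perturbation theory about $z$ [19, 20]. We force this divergence using a single cubic coupling.

*Proof.* On $X$ we have $|\operatorname{grad}H(x)|=\min_\lambda|\partial H(x)-\lambda x|$. Near a $K$-gapped saddle $z$, the minimizing $\lambda$ is within $C|x-z|$ of its value at $z$. Taylor's formula for $\partial\mathcal L$ then gives $|\operatorname{grad}H(x)|\ge|x-z|/2K$ for $|x-z|\le r_0$, with $r_0$ independent of $N$. A Stokes line must leave this ball, so its action $N\int|\operatorname{grad}H|\,|dx|$ is at least $Nr_0^2/4K$. This is (a).

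For (b), let $J\notin\Delta$, and let $Nm$ be the least action of a Stokes line at the saddle $z$, with $m=\infty$ if there is none. Let $\omega$ be the holomorphic volume form of $X$, and put $d=N-1$. Write the formal saddle-point expansion as

$$
\int e^{-(H-H(z))/\hbar}\,\omega\ \propto\ \hbar^{d/2}\sum_{k\ge0}b_k\hbar^k,\qquad b_0=1.
$$

We first show that

$$
\limsup_{k\to\infty}|b_k/k!|^{1/k}\le1/m.\tag{11}
$$

Since no nonzero solution has $z\cdot z=0$, compactness gives $|\operatorname{grad}H|\ge1$ outside a large ball. A gradient line on which $H$ stays bounded is therefore bounded, and converges to one of the finitely many saddles. It follows that every line leaving $z$ reaches every value of $|H-H(z)|$ below $m$.

For $0<|E|<m$, the lines with $\theta=\arg E$ thus cut the level set $H=H(z)+E$ in a sphere. It contains no saddle and varies continuously with $E$. The integral of $\omega/dH$ over such a family of cycles is locally holomorphic in $E$. For small $E$ the sphere is the vanishing cycle, and the integral is a nonzero multiple of $\sum_kb_kE^{k+d/2-1}/\Gamma(k+d/2)$. Both facts are standard [21, Chs. 10 and 11]. After removing the factor $E^{d/2-1}$, this series must converge for $|E|<m$, which gives (11).

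Suppose now that $z$ has a soft subspace as in Lemma 2(ii). Let $G_0$ be the upper left $N\times N$ block of $\mathcal A^{-1}$. If $z\cdot u=0$, then $G_0(\partial\partial H-\lambda)u=u$. Hence

$$
G_0\text{ has at least }cN\delta\text{ singular values larger than }c/(\delta s).\tag{12}
$$

The compression of $G_0$ orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$ then has norm at least $c/(\delta s)$. Its real and imaginary parts are symmetric matrices, so there is a real unit vector $\ell$ with $\ell\cdot z=0$ and $|\ell\cdot G_0\ell|\ge c/(\delta s)$. Let $\ell'=\operatorname{Re}z/|\operatorname{Re}z|$, which satisfies $\ell'\cdot z\ge|z|/\sqrt2$. Consider the family

$$
H(x)+\xi\,(\ell\cdot x)^3(\ell'\cdot x)^{p-3},\qquad\xi\in\mathbb R.\tag{13}
$$

The value, gradient and Hessian at $z$ do not depend on $\xi$.

In the coordinates $x=z\sqrt{1-u\cdot u}+u$ with $z\cdot u=0$, the $b_k$ are given by Wick's rule with propagator $\hbar G_0$. Each factor of $\xi$ carries at least $\hbar^{1/2}$. So $b_k$ is a polynomial in $\xi$ of degree $2k$, with leading coefficient

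$$
\frac{(6k-1)!!}{(2k)!}\Lambda^k,\qquad\Lambda=(\ell'\cdot z)^{2p-6}(\ell\cdot G_0\ell)^3,\qquad|\Lambda|\ge\frac c{a^{p/2}\delta^3}.
$$

Since $(6k-1)!!\ge(2k)!\,k!$, the leading coefficient of $b_k/k!$ has modulus at least $|\Lambda|^k$.

Set $m_0=La^{p/2}N\delta^3$. By (11), a saddle counted in $\mathcal N_L$ satisfies

$$
|b_k/k!|\le m_0^{-k}\quad\text{for all large }k.\tag{14}
$$

Pólya's theorem [22] states that a monic complex polynomial of degree $j$ has modulus at most $\rho^j$ on a subset of the real line of length at most $4\rho$. With Fatou's lemma, it shows that the set of $\xi$ satisfying (14) has length at most

$$
4(m_0|\Lambda|)^{-1/2}\le C(LN)^{-1/2}.
$$

Finally, we count the saddles that have a soft subspace and satisfy (14) by the Kac–Rice formula [23]. When $\kappa=1$ we apply it separately to real and nonreal saddles. The gradient is nondegenerate at a nonreal point because, for $p\ge3$, its values at $z$ and $\bar z$ are linearly independent functions of the couplings.

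The Kac–Rice weight, the existence of a soft subspace, and the choice of $\ell$ depend only on $z$ and on the gradient and Hessian there. Condition on these. The component of $J'$ along the real tensor in (13) remains an independent standard Gaussian, so $\xi$ has density at most $C\sqrt N$. The conditional probability of (14) is thus at most $CL^{-1/2}$. By Lemma 2, gapless saddles without a soft subspace contribute at most $2(p-1)^Ne^{-pN}\le e^{-N}$ to the mean. ∎

We turn to dynamics. Let $J_t=J+B_t$, where the coordinates of $B_t$ in an orthonormal basis are independent complex Brownian motions with mean squared modulus $t$, independent of $J$. Complex Brownian motion almost surely avoids a proper algebraic set, so each saddle has a continuation $(z_t,\lambda_t)$ for all time. Its susceptibility is

$$
\chi_t=\tfrac1N\operatorname{Tr}(\mathcal A_t^\dagger\mathcal A_t)^{-1}.
$$

For an initial saddle outside the ellipse, put $a_0=|z_0|^2$ and $\nu=\nu(\lambda_0)$, so that $a_0^{p-2}<\nu$. Define

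$$
a_c=a_0\,\frac{p-1-a_0^{p-2}/\nu}{p-2},\qquad t_c=\frac\nu{a_c^{p-2}}-1.\tag{15}
$$

For $0\le t\le t_c$, let $a(t)$ be the unique solution in $[a_0,a_c]$ of

$$
(1+t)a^{p-1}=\nu\,[(p-1)a-(p-2)a_c].\tag{16}
$$

**Theorem 3.** *Fix $\varepsilon,L>0$, and choose the initial saddle by any measurable rule that depends only on $J$. Each of the following implications holds with probability tending to one.*

*(a) If the saddle is $K$-gapped, then it lies outside the ellipse, and for all $0\le t\le t_c-\varepsilon$ the quantities $\lambda_t$, $|z_t|^2$, $|z_t-z_0|^2$ and $\chi_t$ are respectively within $\varepsilon$ of*

$$
\lambda_0,\qquad a(t),\qquad a(t)-a_0,\qquad\frac{a(t)}{(p-2)\nu\,[a_c-a(t)]}.
$$

*(b) If $\lambda_0\in(1-\gamma)\mathcal E_\kappa$, then $|z_t|^2\ge L$ at some time $t\le\log^2N/\sqrt N$. This applies in particular to every real $\gamma$-gapless saddle of the real model.*

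In (a) the energy stands still while the ellipse grows, and the two meet at $t_c$. The limiting susceptibility diverges there like $(t_c-t)^{-1/2}$. At the ground-state energy of the real 3-spin model, (15) gives $t_c\approx0.092$. The difficulty in the proof is to show that no isolated singular value disrupts the motion sooner.

*Proof.* The proof of Lemma 2 applies to $J_t$, with $s^2=(1+t)|z|^{2p-4}$ and $q$ unchanged. Its conclusions hold with high probability at all times in a bounded interval. To see this, use a time grid of mesh $1/N$. Between grid points, the net bound and Lévy's maximal inequality show that the derivatives of $H$ on the unit ball change by $O(N^{-1/2})$. We stop the process if these conclusions ever fail.

Both $y=(z,\lambda)$ and $G=\mathcal A^{-1}$ are locally holomorphic in the couplings, so their differentials have no Itô terms:

$$
dy=-G\,dh,\qquad dG=-G\,d\mathcal A\,G,\qquad d\mathcal A=\partial\partial H_{dB}(z)\oplus0+\partial^3\mathcal L(dy).
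$$

Here $dh=(\partial H_{dB}(z),0)$, whose first $N$ components have covariance

$$
\frac1N\Big[\frac{a^{p-1}}{p-1}\,\mathbb 1+a^{p-2}\bar zz^T\Big]dt.\tag{17}
$$

For (a), apply Lemma 2(ii) with a margin smaller than $K^{1-p}/4$. It shows that a $K$-gapped saddle lies a fixed distance outside the ellipse, since otherwise $\mathcal A$ would have a singular value below $1/K$. The initial data $(a_0,\lambda_0)$ therefore range over a compact set. Equation (16) gives

$$
\nu-(1+t)a^{p-2}=(p-2)\nu\,\frac{a_c-a}a,\qquad\dot a=\frac{a^{p-1}}{(p-1)[\nu-(1+t)a^{p-2}]}.\tag{18}
$$

Up to time $t_c-\varepsilon$, a narrow tube about $(a(t),\lambda_0)$ thus stays a fixed distance outside the ellipse.

Put $S_k=\frac1N\sum_j\sigma_j^{-2k}$, where $\sigma_j$ are the singular values of $\mathcal A$, so that $S_1=\chi$. Fix a large $R$ and then $\eta\le\min\{\frac12,R^{-1/2}\}$. Stop also at $t_c-\varepsilon$, on leaving the tube, or when $S_3=R$. The constants below are independent of $R$ and $\eta$.

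Subtracting Lemma 2(iii) at $2\eta$ from the same statement at $\eta$ gives

$$
\frac1N\sum_j\frac1{(\sigma_j^2+\eta^2)(\sigma_j^2+4\eta^2)}\le C.
$$

The singular values above $\eta$ therefore contribute at most $C$ to $S_2$. Those below contribute at most $\eta^2S_3\le1$. Since $\sigma^{-2}-(\sigma^2+\eta^2)^{-1}\le\eta^2\sigma^{-4}$, we obtain

$$
S_2\le C,\qquad S_1=\frac1{\nu(\lambda_t)-(1+t)|z_t|^{2p-4}}+O(\eta^2).\tag{19}
$$

This bound on $S_2$ in turn controls the growth of $S_3$. Write $d\mathcal A=\sum_\iota D_\iota\,dB_\iota$ in the Brownian coordinates. The matrices $G$ and $D_\iota$ are symmetric, so Itô's formula and the Cauchy–Schwarz inequality bound the drift of $S_3$ by

$$
\frac9N\sum_\iota\|GG^\dagger GD_\iota G\|_F^2=\frac9N\sum_j\sigma_j^{-6}\sum_\iota|GD_\iota u_j|^2,
$$

where the unit vectors $u_j$ come from the singular value decomposition of $G$.

For a unit vector $u$, the vector $d\mathcal A\,u$ is a sum of two terms. The first has covariance at most $(C/N)\,dt$. The second is $-T_uG\,dh$, where $T_u=\partial^3\mathcal L(u)$ has bounded operator norm. By (17) and Hölder's inequality for Schatten norms,

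$$
\sum_\iota|GD_\iota u|^2\le CS_1+\frac CN\|GT_uG\|_F^2\le C(S_1+S_2)\le C.
$$

The stopped process $e^{-Ct}S_3$ is thus a supermartingale. It starts below $2K^6$, so $S_3$ reaches $R$ with probability at most $C/R$.

Before stopping, $\|G\|^2\le(RN)^{1/3}$. The martingales $\lambda_t$ and $\bar z_0\cdot z_t$, and the martingale part of $|z_t|^2$, accumulate quadratic variation at rate $O(\|G\|^2/N)=o(1)$. They are therefore constant up to $o(1)$ in probability. By (17), the drift of $|z_t|^2$ is

$$
\frac{|z_t|^{2p-2}}{p-1}\,S_1+o(1).
$$

With (19), this is the differential equation in (18) up to errors $O(\eta^2)+o(1)$. For small $\eta$, Gronwall's inequality keeps the process inside the tube and within $\varepsilon$ of the four stated values. Letting $N\to\infty$ and then $R\to\infty$ proves (a).

For (b), we may assume $a_0<L$. Stop when $|z_t|^2=L$, when $|\lambda_t-\lambda_0|=\delta$, or at $t=1$. Because $\lambda=pH(z)$ and $z$ is critical, $d\lambda=pH_{dB}(z)$. Its quadratic variation is $O(1/N)$, so the second alternative has probability $O(1/\log^2N)$.

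The ellipse always contains $\mathcal E_\kappa$, since $s\ge1$. There is thus a soft subspace for $\lambda_0$, and hence, with a larger constant, for $\lambda_t$. By (12) and (17), the drift of $|z_t|^2$ is at least $\frac cN\|G_0\|_F^2\ge c/\delta$. The stopping time therefore has mean at most $C\delta$, and Markov's inequality proves (b). ∎

Several questions remain. We have not shown that a saddle followed from outside the ellipse escapes immediately after $t_c$, although Theorem 3(b) suggests it. Theorem 2 gives a typical gapless saddle one Stokes line of small action, and leaves open how many there are and whether they join the gapless saddles into one network at fixed couplings. We also do not know the smallest radius at which Theorem 1(a) holds. It may well tend to zero with $N$.
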